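# A short proof that wall inequalities define facets of the axial three-index assignment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dokka and Spieksma introduced the wall inequalities and showed that they define facets of the axial 3-index assignment polytope of order $n\ge 4$. We give a short, self-contained proof of their theorem, for every $n\geq 4$. A wall contains four special triples, and fixing any one of them turns the wall inequality into a clique inequality of order $n-1$. This observation, together with one interchange argument, replaces the case analysis of the original proof.

*Keywords:* three-dimensional assignment; polyhedral methods; facets; wall inequalities.

## 1. Introduction and Motivation

Let $I,J,K$ be disjoint sets of size $n$, and let $V=I\times J\times K$. The axial 3-index assignment problem asks for a cheapest set of triples from $V$ that uses every element of $I\cup J\cup K$ once. Its feasible solutions are the vectors $x\in\{0,1\}^V$ that satisfy

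$$\sum_{j,k}x_{ijk}=1\ \ (i\in I),\qquad \sum_{i,k}x_{ijk}=1\ \ (j\in J),\qquad \sum_{i,j}x_{ijk}=1\ \ (k\in K).\tag{1.1}$$

We write $P_I$ for the convex hull of these vectors. The facets of $P_I$ supply cutting planes for the problem.

This note concerns the wall inequalities of Dokka and Spieksma [4], whose main result (Theorem 8 there) is that these inequalities define facets of $P_I$ for $n\ge4$. Their proof determines the coefficients of an equation holding on the face class by class, using four auxiliary identities, a division into four cases, and four tables of interchanges. Some of the solutions it displays use index values as large as 7.

Our proof is based on the fact that the wall inequality becomes a clique inequality on each of four subcubes of $V$. These subcubes cover all but four triples, and they overlap enough for one normalization to serve all of them. No tables are needed, and $n=4$ is treated exactly like larger $n$. We deal with clique inequalities in Section 2, and with wall inequalities in Section 3.

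### 1.1. Literature

The study of the facets of $P_I$ goes back to Balas and Saltzman [2] and Euler [5]; the clique facets are due to [2]. Gwan and Qi [6] added the bull and comb facets. In their survey, Qi and Sun [10] asked for further facet classes with right-hand side 2, and the wall inequalities answer this question. For separation we refer to [3, 4], and for the dimensions of more general assignment polytopes to Appa et al. [1] and Lee [7].

Several ingredients below come from earlier work. As in [2, 4, 6], we determine all equations that hold on the face, and we compare solutions that differ by an interchange of two indices. The normalization along three axes is used in [4], where it is also noted that a wall can be written in terms of cliques. Lemma 2 is in substance the theorem of [2] on clique facets of type I; we include a full proof. Fixing a variable to obtain a smaller polytope is a familiar idea from the theory of lifting, see Padberg [9] and Nemhauser and Wolsey [8]. Our contribution is the reduction of the wall inequality to four overlapping clique inequalities (Lemma 3) and the resulting proof. We know of no earlier proof of the theorem other than the one in [4].

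### 1.2. Preliminaries

As in [4], we assume $n\ge4$. We number the elements of each of $I,J,K$ by $1,\dots,n$. Two triples are *disjoint* if they differ in all three positions. For $S\subseteq V$ we write $\chi^S$ for the incidence vector of $S$, and $x(S)$ for $\sum_{t\in S}x_t$.

A *subcube* is a set $U=I'\times J'\times K'\subseteq V$ with $|I'|=|J'|=|K'|$. An *assignment* of $U$ is a set of $|I'|$ pairwise disjoint triples of $U$. Any set of pairwise disjoint triples of $U$ extends to an assignment of $U$. The vertices of $P_I$ are the incidence vectors of the assignments of $V$.

A vector $f\in\mathbb R^U$ is *additive* if $f_{ijk}=\lambda_i+\mu_j+\nu_k$ for some scalars $\lambda_i,\mu_j,\nu_k$. An additive vector gives the same weight to all assignments of $U$. For $U=V$, the additive vectors form the row space of the coefficient matrix $A$ of (1.1).

For a triple $c=(i_c,j_c,k_c)$, let $Q(c)$ consist of the triples that agree with $c$ in at least two positions. If $V$ is pictured as a cube, $Q(c)$ is the union of the three axes through $c$.

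**Fact 1.** *Let $U$ be a subcube and let $c\in U$.*

*(i) Every $\alpha\in\mathbb R^U$ agrees on $Q(c)\cap U$ with an additive vector.*

*(ii) An additive vector that vanishes on $Q(c)\cap U$ vanishes on $U$.*

*Proof.* The vector $f_{ijk}=\alpha_{ij_ck_c}+\alpha_{i_cjk_c}+\alpha_{i_cj_ck}-2\alpha_c$ is additive and agrees with $\alpha$ on $Q(c)\cap U$. If $\alpha$ is itself additive, then $f=\alpha$, which gives (ii). ∎

## 2. Clique inequalities

A *clique* is a set of triples no two of which are disjoint, so an assignment contains at most one triple of any clique. Each $Q(c)$ is a clique, and $x(Q(c))\le1$ is called a clique inequality of type I. The next lemma describes the equations that hold when such an inequality is tight.

**Lemma 2.** *Let $U$ be a subcube, let $c\in U$, and let $\alpha\in\mathbb R^U$ give the same weight to all assignments of $U$ that contain a triple of $Q(c)$. Then $\alpha=f+\pi\chi^{Q(c)}$ on $U$, for some additive vector $f$ and some scalar $\pi$.*

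*Proof.* By Fact 1(i), we may subtract an additive vector and assume that $\alpha=0$ on $Q(c)\cap U$.

Let $(i,j,k)\in U$ be disjoint from $c$. Take an assignment of $U$ that contains $c$ and $(i,j,k)$, and replace these two triples by $(i,j_c,k_c)$ and $(i_c,j,k)$. Both assignments contain a triple of $Q(c)$, so they have equal weight, and hence $\alpha_{ijk}=\alpha_{i_cjk}$. Doing the same in the other two positions, we obtain

$$\alpha_{ijk}=\alpha_{i_cjk}=\alpha_{ij_ck}=\alpha_{ijk_c}.\tag{2.2}$$

Thus, on the triples disjoint from $c$, the value $\alpha_{ijk}$ depends on none of $i,j,k$, and so it equals a constant $\gamma$. Every triple of $U\setminus Q(c)$ occurs in some instance of (2.2). Therefore $\alpha=\gamma-\gamma\chi^{Q(c)}$ on $U$, and the constant vector $\gamma$ is additive. ∎

## 3. Wall Inequalities

### 3.1. Definition and validity

A wall inequality is specified by distinct $i_1,i_2,i_3\in I$, distinct $j_1,j_2,j_3\in J$, and distinct $k_1,k_2\in K$. We renumber so that each of these elements equals its subscript. Put

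$$C=\{(1,1,1),(1,2,2),(2,1,2),(2,2,1)\},\qquad B=C\cup Q(3,3,1)\cup Q(3,3,2).$$

The *wall inequality* is

$$x(B)\le2.\tag{3.3}$$

The two sets $Q(3,3,1)$ and $Q(3,3,2)$ together make up the five axes in the definition of [4]. The set $C$ is a clique, and it consists of the triples of $\{1,2\}^3$ with odd sum.

For $q=(i_q,j_q,k_q)\in C$, let $V_q$ be the subcube of all triples disjoint from $q$, and let $c_q=(3,3,3-k_q)\in V_q$.

**Lemma 3.** *The following statements hold.*

*(i) For each $q\in C$, we have $B\cap V_q=Q(c_q)\cap V_q$.*

*(ii) Every triple outside $C$ lies in $V_q$ for some $q\in C$.*

*Proof.* (i) We have $B=C\cup Q(3,3,k_q)\cup Q(c_q)$. The clique $C$ does not meet $V_q$. A triple of $Q(3,3,k_q)$ that lies in $V_q$ has the form $(3,3,k)$, and so belongs to $Q(c_q)$.

(ii) Let $t\notin C$. If $t\in\{1,2\}^3$, then $t$ has even sum, and we take $q=(3,3,3)-t$. Otherwise $t$ has an entry of at least 3 in some position. In the other two positions, choose entries from $\{1,2\}$ that differ from those of $t$. Then complete $q\in\{1,2\}^3$ so that its sum is odd. ∎

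**Lemma 4.** *Inequality (3.3) is valid for $P_I$, and some vertex of $P_I$ satisfies it strictly.*

*Proof.* Let $M$ be an assignment of $V$. If $M$ contains some $q\in C$, then its other triples lie in $V_q$, and by Lemma 3(i) at most one of them is in $B$. If $M$ avoids $C$, then each triple of $M\cap B$ uses at least two of the four elements $i_3,j_3,k_1,k_2$. In both cases $|M\cap B|\le2$.

Every triple of $B$ uses at least one of these four elements, and the triples $(3,3,1)\in B$ and $(1,1,2)\notin B$ together use all four. An assignment containing these two triples therefore has $|M\cap B|=1$. ∎

### 3.2. The facet property

**Theorem 5** (Dokka and Spieksma [4])**.** *For every $n\ge4$, the wall inequality (3.3) defines a facet of $P_I$.*

*Proof.* Call an assignment of $V$ *tight* if it contains two triples of $B$. Suppose that $\alpha\in\mathbb R^V$ gives the same weight $\alpha_0$ to all tight assignments. We show that $\alpha$ is the sum of an additive vector and a multiple of $\chi^B$.

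Subtracting vectors of these two kinds preserves the hypothesis, possibly with a different $\alpha_0$. Note that $B$ contains $(3,3,4)$ and does not meet $Q(4,4,4)$. So, subtracting first an additive vector (Fact 1(i)) and then a multiple of $\chi^B$, we may assume that

$$\alpha=0\ \text{ on }Q(4,4,4),\qquad \alpha_{334}=0.\tag{3.4}$$

We now prove that $\alpha=0$.

Fix $q\in C$. Every assignment of $V_q$ that contains a triple of $Q(c_q)$ becomes a tight assignment when $q$ is added, and thus has weight $\alpha_0-\alpha_q$. By Lemma 2 and Lemma 3(i),

$$\alpha=f+\pi\chi^B\quad\text{on }V_q,$$

for some additive vector $f$ on $V_q$ and some scalar $\pi$. The subcube $V_q$ contains both $(4,4,4)$ and $(3,3,4)$. By (3.4), $f$ vanishes on $Q(4,4,4)\cap V_q$, so $f=0$ by Fact 1(ii), and then $\pi=\alpha_{334}=0$. Hence $\alpha=0$ on each $V_q$, and by Lemma 3(ii), $\alpha=0$ outside $C$.

An assignment containing $(3,1,1)$ and $(1,3,2)$ is tight and avoids $C$, so $\alpha_0=0$. For $q\in C$, an assignment containing $q$ and $c_q$ is tight and meets $C$ only in $q$, so $\alpha_q=\alpha_0=0$. Thus $\alpha=0$.

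We have shown that the left-hand side of every equation holding on the face $F=\{x\in P_I: x(B)=2\}$ is a linear combination of $\chi^B$ and the rows of $A$. Since $F$ is nonempty, it follows that

$$\dim F\ \ge\ n^3-\operatorname{rank}A-1\ \ge\ \dim P_I-1.$$

By Lemma 4, $F$ is a proper face of $P_I$. Hence $F$ is a facet. ∎

## 4. Conclusion

For $n\ge4$, the facet property of a wall inequality follows from the clique inequalities of type I that it induces on four subcubes. The assumption $n\ge4$ is used only to provide the triples $(4,4,4)$ and $(3,3,4)$, which all four subcubes share. The proof needs neither the dimension of $P_I$ nor any previously established facet.
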